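# Joint Pricing and Assortment Optimization under the Multinomial Logit Model with Impatient Customers: An Approximation Scheme and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

We study how to assign $n$ products to stages and price them when impatient customers view the stages in sequence and all products have the same price sensitivity. Gao et al. (2021) gave a 0.878-approximation for this problem and left its complexity open. For any number of stages and any patience distribution, we compute a $(1-\epsilon)$-approximate solution in $O(n)+2^{O(\epsilon^{-1/4}\log^4(1/\epsilon))}$ operations. The exponent $1/4$ cannot be lowered unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. We also show that the problem is NP-hard with two stages. It has a fully polynomial-time approximation scheme for each fixed number of stages but, unless P = NP, none when the number of stages is part of the input. *Dated January 2027.*

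## 1. Introduction

A retailer that spreads its products over several pages can sell to some customers early and try a different price on those who continue. Doing so has two costs. A product placed on one page is unavailable for the others, and some customers never reach the later pages. Gao et al. (2021) capture these effects in their multinomial logit model with impatient customers, where a customer buys at the first stage that contains an acceptable product, provided that her patience lasts that long.

When the retailer chooses both assortments and prices, their Theorem 4.4 shows that using only the first stage earns at least 87.8% of the optimal expected revenue. This bound is tight for single-stage solutions and is, to our knowledge, the best published guarantee for the problem. They prove NP-hardness for discrete price menus and ask what happens when prices are continuous. We replace 0.878 by $1-\epsilon$, answer their question, and determine how the computational effort must grow as $\epsilon$ shrinks, under a hypothesis on 3-SAT.

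### 1.1 Main Contributions

We work under the assumptions of Theorem 4.4 of Gao et al. (2021): prices are continuous, the price sensitivity is common to all products, and the assortments need only be disjoint.

*Structure of Optimal Solutions*. We give an exact expansion of the revenue around any solution that uses all of its stages (Lemma 2.2). We show that some optimal solution has decreasing purchase probabilities over the stages, even for a fully patient customer (Theorem 3.1). The first $J$ stages always suffice for a $1-O(1/J^2)$ fraction of the optimal revenue (Theorem 3.2).

*Approximation Scheme*. We find a $(1-\epsilon)$-approximate solution in $O(n)+2^{O(\epsilon^{-1/4}\log^4(1/\epsilon))}$ operations. For a fixed number of stages, we obtain a fully polynomial-time approximation scheme (FPTAS) (Theorem 4.1). Tracking each of the $O(\epsilon^{-1/2})$ relevant stages separately would give the exponent $1/2$. We reach $1/4$ by showing that most stages can be filled one at a time from sorted lists of products.

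*Computational Complexity*. The problem is NP-hard with two stages and strongly NP-hard in general. For $\delta\in(0,1/4)$, a scheme whose running time is $2^{O(\epsilon^{-1/4+\delta})}$ times a polynomial would solve 3-SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$ (Theorem 5.1).

### 1.2 Literature Review

From Gao et al. (2021), we take the model, the optimality of one price per stage, and the use of no-purchase probabilities as decision variables. Liu et al. (2019) and Feldman and Segev (2019) give approximation schemes for assortment optimization in a different sequential model, where the outside option is redrawn in each stage.

If the no-purchase probabilities are fixed, then our problem becomes weighted Nash welfare maximization with identical additive valuations, for which Garg et al. (2021) give a polynomial-time approximation scheme. Grouping similar items, as in our preprocessing, is standard in load balancing; see Alon et al. (1998).

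The closest work in technique is Chen et al. (2021), who obtain the tight exponent $1/2$ for $\ell_q$-norm load balancing. We borrow two of their ideas. One is to hand out items of similar size in sorted order, so that only a second-order error remains. The other is to combine short probabilistically checkable proofs with numbers that have unique sums. In our problem the stages interact, so neither their algorithm nor their reduction applies directly.

Reductions with numbers of nearly linear size go back to Chen et al. (2013), and a related packing gap appears in arXiv:2612.12535. Our labels use the convexity argument of Behrend (1946), as do the reductions of Abboud et al. (2017) and Bringmann et al. (2026).

Such lower bounds have usually been stated under the exponential time hypothesis. A recent preprint, arXiv:2612.34699, announces a refutation of its counting version, and we do not assume that hypothesis. As in arXiv:2612.07761, our lower bound needs only the weaker statement that 3-SAT has no $2^{O(N^{1-\delta})}$ algorithm for any fixed $\delta>0$.

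### 1.3 Organization

Section 2 states the problem and expands its objective function. Section 3 studies optimal solutions. Section 4 gives the approximation scheme, and Section 5 gives the hardness results. Four technical proofs are in the appendices.

## 2. Joint Pricing and Assortment Optimization

There are $n$ products and $m$ stages. We offer disjoint assortments $S_1,\ldots,S_m$. A customer is willing to view stage $k$ with probability $\lambda_k$, where $1=\lambda_1\ge\cdots\ge\lambda_m>0$. At price $p_i$, product $i$ has preference weight $e^{\alpha_i-\beta p_i}$, where $\beta>0$. Let $v_k$ be the total preference weight in stage $k$, and let $q_k=1/(1+v_1+\cdots+v_k)$. Product $i\in S_k$ is purchased with probability $\lambda_ke^{\alpha_i-\beta p_i}q_{k-1}q_k$ (Gao et al. 2021, Theorem 2.1). The PRICING-ASSORTMENT problem asks for assortments and prices that maximize the expected revenue. We denote its optimal value by $\pi^*$.

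Rescaling prices, we set $\beta=1$. We call $w_i=e^{\alpha_i}$ the *weight* of product $i$ and $x_k=\sum_{i\in S_k}w_i$ the *load* of stage $k$. Let $T=\sum_iw_i$, $\tau=\min\{1,T\}$ and $w_{\min}=\min_iw_i$.

For fixed assortments, it is optimal to charge a single nonnegative price $\rho_k$ in each stage (Gao et al. 2021, Theorem 4.1 and Lemma C.1). Writing $d_k=q_{k-1}-q_k$, we then have $v_k=x_ke^{-\rho_k}=d_k/(q_{k-1}q_k)$, and the expected revenue is

$$R(\boldsymbol x,\boldsymbol q)=\sum_{k}\lambda_kr_k,\qquad r_k=d_k\rho_k,\qquad \rho_k=\log\frac{x_kq_{k-1}q_k}{d_k}. \tag{1}$$

A *solution* thus consists of the assortments and numbers $1=q_0\ge\cdots\ge q_m>0$, with $d_k=0$ whenever $x_k=0$. A stage with $d_k=0$ is *idle*: its products are withheld and $r_k=0$. An optimal solution exists, because $R$ is continuous in $\boldsymbol q$ and tends to $-\infty$ as $q_m\to0$.

**Lemma 2.1 (Basic Bounds)**

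*(a) We have $\tau/4\le\pi^*\le T$. Deleting products of total weight $\mu$ lowers $\pi^*$ by at most $\mu$.*

*(b) A solution with nonnegative prices has $1-q_m\le\tau\le4\pi^*$. If we keep its $\boldsymbol q$ and multiply each load by at least $1-O(\epsilon)$, then its revenue falls by $O(\epsilon)\pi^*$.*

*(c) A solution with nonnegative prices has $\sum_{j>k}\lambda_jr_j\le q_k\pi^*$ for each $k$.*

*Proof:* (a) Offering everything in the first stage at price one earns $T/(e+T)\ge\tau/4$. At a nonnegative price, product $i$ earns at most $p_iw_ie^{-p_i}\le w_i$. Deleting it only raises the purchase probabilities of the other products.

(b) We have $1-q_m\le\sum_kv_k\le T$. Each price in (1) falls by $O(\epsilon)$, and $\sum_kd_k=1-q_m$.

(c) Move $S_{k+1},S_{k+2},\ldots$ to the first stages and use the probabilities $q_j/q_k$. This divides each $d_j$ by $q_k$ and lowers no price or viewing probability. ■

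**Expansion of the Expected Revenue:**

Let $f(t)=(2+t)\log(1+t)-2t$ for $t\ge0$. Then $f(0)=f'(0)=0$ and $f''(t)=t/(1+t)^2$. For $a\ge b>0$, let $E(a,b)=b\,f((a-b)/b)$, so that

$$0\le E(a,b)\le\frac{(a-b)^3}{6b^2}. \tag{2}$$

With $\Lambda(q)=2(q\log q-q)$, direct substitution gives

$$r_k=-d_k\log(d_k/x_k)+\Lambda(q_{k-1})-\Lambda(q_k)-E(q_{k-1},q_k). \tag{3}$$

We now treat the loads as real variables and set $\lambda_{m+1}=0$. If no stage is idle, then the partial derivatives of $R$ with respect to $x_k$ and $q_k$ are

$$s_k=\frac{\lambda_kd_k}{x_k},\qquad g_k=\lambda_{k+1}\Big(\rho_{k+1}-\frac{q_{k+1}}{q_k}\Big)-\lambda_k\Big(\rho_k-\frac{q_{k-1}}{q_k}\Big), \tag{4}$$

where the first term of $g_m$ is absent. With $h_k=\log(x_k/d_k)$ and $\psi(t)=t-\log(1+t)$, the two brackets are

$$\begin{aligned}\rho_{k+1}-q_{k+1}/q_k&=h_{k+1}+2\log q_k-1-\psi(-d_{k+1}/q_k),\\ \rho_k-q_{k-1}/q_k&=h_k+2\log q_k-1-\psi(d_k/q_k).\end{aligned} \tag{5}$$

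Lastly, define

$$t_k=d_k/q_k,\qquad \chi(t',t)=f(t')-f(t)-f'(t)(t'-t),\qquad \phi(a,b)=a\log(a/b)-a+b,$$

with $\phi(0,b)=b$. Since $\log u\le u-1$, we have $(\sqrt a-\sqrt b)^2\le\phi(a,b)\le(a-b)^2/b$. The next lemma is used in both the algorithm and the hardness proof.

**Lemma 2.2 (Exact Expansion)** *If $(\boldsymbol x,\boldsymbol q)$ has no idle stage, then every $(\boldsymbol x',\boldsymbol q')$ satisfies*

$$R(\boldsymbol x',\boldsymbol q')=R(\boldsymbol x,\boldsymbol q)+\sum_ks_k(x_k'-x_k)+\sum_kg_k(q_k'-q_k)-\Delta,$$

*where $\Delta$ is the following sum of nonnegative terms:*

$$\Delta=\sum_k\lambda_k\,\phi\Big(d_k',\frac{d_kx_k'}{x_k}\Big)+\sum_k\lambda_kq_k'\,\chi(t_k',t_k)+2\sum_k(\lambda_k-\lambda_{k+1})\,\phi(q_k',q_k). \tag{6}$$

*Proof:* By (3) and summation by parts,

$$\Lambda(1)-R=\sum_k\lambda_kd_k\log(d_k/x_k)+\sum_k\lambda_kq_kf(d_k/q_k)+\sum_k(\lambda_k-\lambda_{k+1})\Lambda(q_k).$$

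The functions $d\log(d/x)$, $qf(d/q)$ and $\Lambda(q)$ exceed their first-order expansions by exactly $\phi(d',dx'/x)$, $q'\chi(t',t)$ and $2\phi(q',q)$. The result follows because $d_k$ is affine in $\boldsymbol q$. ■

## 3. Structure of Optimal Solutions

To *merge* stages $k,\ldots,\ell$, we replace them by one stage that has all their products and the endpoints $q_{k-1}$ and $q_\ell$, and we move the later stages forward. By (3), the log-sum inequality and $E\ge0$, the merged stage has

$$r\ge r_k+\cdots+r_\ell-E(q_{k-1},q_\ell). \tag{7}$$

In the next theorem, the first-order condition and the monotonicity of $\lambda_k\rho_k$ are due to Gao et al. (2021, Lemma E.1 and Theorem 4.3).

**Theorem 3.1 (Monotone Optimal Solutions)** *There is an optimal solution whose non-idle stages are $1,\ldots,K$ and that, viewed as a solution with $K$ stages, has the following properties.*

*(a) We have $g_k=0$ and $\rho_k\ge q_{k-1}/q_k>1$ for all $k$, and $\lambda_k\rho_k$ is nonincreasing in $k$.*

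*(b) We have $d_1\ge d_2\ge\cdots\ge d_K$.*

*(c) For each $k<K$, we have $\sum_{j=k}^{K-1}(\lambda_j-\lambda_{j+1})r_{j+1}\le\lambda_kE(q_{k-1},q_{k+1})$.*

*Proof:* Optimal prices are nonnegative, so we may move all idle stages to the end. The remaining variables $q_k$ are interior, which gives $g_k=0$. Backward induction in (4) gives $\rho_k\ge q_{k-1}/q_k$. Also, $\lambda_k\rho_k-\lambda_{k+1}\rho_{k+1}=(\lambda_kq_{k-1}-\lambda_{k+1}q_{k+1})/q_k\ge0$. This proves (a). Part (c) follows from (7), since merging stages $k$ and $k+1$ cannot raise the revenue.

For (b), write $(a,b,c)=(q_{k-1},q_k,q_{k+1})$, $d=a-b$ and $d'=b-c$, and suppose that $d<d'$. Exchange $S_k$ with $S_{k+1}$ and replace $b$ by $b'=c+d<b$. The two stages now have

$$\widetilde r_k=d'\Big(\rho_{k+1}+\log\frac ac-\log\frac b{b'}\Big),\qquad \widetilde r_{k+1}=d\Big(\rho_k-\log\frac ac-\log\frac b{b'}\Big).$$

Their sum increases by $(b-b')\log(a/c)-(a-c)\log(b/b')$. This is positive, because the intervals $[b',b]\subset[c,a]$ have the same midpoint and $1/q$ is strictly convex.

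Next, $g_k=0$ and $b>(a+c)/2$ give $\rho_k\le\rho_{k+1}+(a-c)/b\le\rho_{k+1}+\log(a/c)$. Using $\log(b/b')\le(d'-d)/b'$ and $\rho_{k+1}\ge b/c>d'/b'$, we get

$$\widetilde r_k-r_k\ge(d'-d)(\rho_{k+1}-d'/b')>0.$$

Thus both $r_k$ and $r_k+r_{k+1}$ increase. Since $\lambda_k\ge\lambda_{k+1}>0$, so does the revenue, a contradiction. ■

Let $\pi_J$ be the optimal revenue when only the first $J$ stages may be used, with $\pi_0=0$.

**Theorem 3.2 (Few Stages Suffice)** *We have $\pi_J\ge(1-O(1/J^2))\,\pi^*$, with an absolute implied constant.*

*Proof:* Take the solution in Theorem 3.1, and let $h=2/J$ and $u_k=q_k^{1/3}$. Drop all stages with $u_{k-1}\le2h$. By Lemma 2.1(c), this loses at most $8h^3\pi^*$.

Scan the other stages in order and form maximal groups over which $u$ falls by at most $h$. A stage over which $u$ falls by more than $h$ is a group by itself. Over any two consecutive groups, $u$ falls by more than $h$, so there are at most $J$ groups. Merge each group.

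If a group with several stages runs from $u$ to $u'$, then $u\le2u'$, so $u^3-u'^3\le7u'^2(u-u')$. By (2) and (7), merging it loses at most $58(u-u')^3\le58h^2(u-u')$. These losses add up to at most $58h^2(1-q_K)\le232h^2\pi^*$. ■

## 4. Approximation Scheme

We count arithmetic operations, including logarithms and rounding. On rational input, our grids are rational and logarithms are needed only to polynomially many bits, so the bit complexity is larger by a polynomial factor.

**Theorem 4.1 (Approximation Scheme)** *For each $\epsilon\in(0,1/2]$, we can compute a $(1-\epsilon)$-approximate solution to the* PRICING-ASSORTMENT *problem in*

$$O(n)+2^{O(\epsilon^{-1/4}\log^4(1/\epsilon))}$$

*operations. We can also compute one in $O(n)+(\epsilon^{-1}\log(n+2))^{O(m)}$ operations, which is an FPTAS for fixed $m$.*

**Overview of the Approach:**

It suffices to obtain the guarantee $1-O(\epsilon)$ when $\epsilon$ is below a small absolute constant. We search over the following family of solutions.

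Index the products by decreasing weight. A solution is *$(B,C)$-ordered* if we can divide the stages into at most $B$ intervals, called *blocks*, divide the products into at most $C$ intervals, called *lists*, and arrange all products in a sequence with two properties.

- **(List Order)** The products of each list appear in the order of their indices.
- **(Stage Order)** If $k<\ell$ are in the same block, then all of $S_k$ appears before any of $S_\ell$.

**Part 1. Bundling Products:** A *bundle* is a set of products that we treat as one product with their total weight. A solution for disjoint bundles is a solution to the original problem with the same revenue. The next lemma is proved in Appendix A.

**Lemma 4.2 (Bundling)** *Suppose that $\log T\le\epsilon^{-2}$, and let $H=\epsilon^{-1}\log(n+2)$. In $O(n)+H^{O(1)}$ operations, we can form $H^{O(1)}$ disjoint bundles, each of weight at least $\epsilon\tau/n$, whose optimal revenue in the first $\min\{m,\lceil\epsilon^{-1/2}\rceil\}$ stages is at least $(1-O(\epsilon))\pi^*$.*

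**Part 2. Ordering a Solution:** We prove the next theorem in Section 4.1.

**Theorem 4.3 (Near-Optimal Ordered Solutions)** *Let $L=\log(n/\epsilon)$. Every instance has a $(B,C)$-ordered solution with nonnegative prices and revenue at least $(1-O(\epsilon))\pi^*$, where $B=O(\epsilon^{-1/4}L^2)$ and $C=O(\epsilon^{-1/4}L^3)$.*

**Part 3. Searching over Ordered Solutions:** We prove the next lemma in Section 4.2.

**Lemma 4.4 (Dynamic Program)** *Let $U\ge\max\{n,m,1/\epsilon,\log T,\log(T/w_{\min})\}$. In $U^{O(B+C)}$ operations, we can find a solution that earns at least as much as every $(B,C)$-ordered solution with nonnegative prices, less $O(\epsilon)\pi^*$.*

**Proof of Theorem 4.1:** Suppose first that $\log T>\epsilon^{-2}$. For an optimal solution, let $D=\sum_kd_k$. The log-sum inequality gives

$$\pi^*\le\sum_kd_k\log(x_k/d_k)\le D\log(T/D)\le\log T.$$

Offering everything in the first stage with $q_1=\epsilon$ earns at least $(1-\epsilon)\log(\epsilon T)\ge(1-\epsilon)^2\log T$, which suffices.

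Otherwise, apply Lemma 4.2. For the bundled instance, we have $U=H^{O(1)}$ and $L=O(\log H)$. Theorem 4.3 and Lemma 4.4 give the desired solution in $2^{O(\epsilon^{-1/4}\log^4H)}$ further operations. If $\log(n+2)\le1/\epsilon$, then $\log H=O(\log(1/\epsilon))$. If not, then the count is $2^{O((\log n)^{1/4}(\log\log n)^4)}=O(n)$.

The second bound follows from Lemmas 4.2 and 4.4, because every solution is $(m,1)$-ordered. ■

### 4.1 Existence of a Near-Optimal Ordered Solution

We prove Theorem 4.3 in five steps. Set $\eta=\epsilon^{1/4}/L$. We will change loads by relative amounts $O(\eta)$ and lose only $O(L^4\eta^4)\pi^*$.

**Step 1. Bands.** Let $K$ be the largest index with $\pi_K-\pi_{K-1}\ge\epsilon\pi^*/n$. At most $n$ of these increments are positive, so $K$ exists and $\pi_K\ge(1-\epsilon)\pi^*$. We work with the solution in Theorem 3.1 for the first $K$ stages, and set $\lambda_{K+1}=0$. Any later stages stay empty and form one block.

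This solution has $\lambda_Kr_K\ge\epsilon\pi^*/n$, since its other stages earn at most $\pi_{K-1}$. Theorem 3.1(a) gives $\lambda_Kr_K\le(d_K/d_1)\pi^*$, and Lemma 2.1(c) gives $\lambda_Kr_K\le q_{K-1}\pi^*$. Hence $d_K/d_1$ and $q_{K-1}$ are both at least $\epsilon/n$.

A *band* is a maximal interval of stages on which $\lfloor\log_2d_k\rfloor$ and $\lfloor\log_2q_{k-1}\rfloor$ are constant. Both sequences are monotone, so there are $O(L)$ bands. Let $D=1-q_K\le4\pi^*$, and note that

$$\sum_{j>k}d_j=q_k-q_K\le Dq_k. \tag{8}$$

We call a band and its stages *thin* if $d_k\le\eta Dq_{k-1}$ throughout the band, and *thick* otherwise. In a thick band that starts at stage $a$, every $d_k$ exceeds $\eta Dq_{a-1}/4$. By (8), such a band has at most $4/\eta$ stages. We make each thick stage a block by itself.

**Step 2. Blocks in Thin Bands.** The next lemma says that the viewing probability and the marginal value of load are almost constant on a thin band. The proof is in Appendix B.

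**Lemma 4.5 (Small Variation)** *On each thin band, the sequences $\log\lambda_k$ and $h_k$ have total variation $O(\eta^2)$.*

It follows that $\log s_k$ has total variation $O(\eta^2)$ on a thin band, and $\log x_k=h_k+\log d_k$ has total variation $O(1)$. We can therefore cut the band greedily into $O(1/\eta)$ blocks, on each of which $\log s_k$ varies by at most $\eta^3$ and $\log x_k$ by at most $\eta$. The total number of blocks is $O(L/\eta)=O(\epsilon^{-1/4}L^2)$.

**Step 3. Reassigning Products.** Thick stages keep their products. Let $\mathcal K$ be the set of thin stages, and pool their products. The *class* of product $i$ is $\lfloor\eta^{-1}\log w_i\rfloor$. Let $n_{ck}$ be the number of products of class $c$ in stage $k$.

Given an ordering of $\mathcal K$, the *greedy assignment* lets each stage $k$ in turn take the first $n_{ck}$ remaining pooled products of each class $c$. This changes each load by a factor between $e^{-\eta}$ and $e^{\eta}$. We want an ordering that does not lower $\sum_ks_kx_k$ and nearly preserves the total load of each band.

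For $A\subseteq\mathcal K$, let $F(A)$ be the sum over classes $c$ of the total weight of the $\sum_{k\in A}n_{ck}$ heaviest pooled products of class $c$. Each summand is a concave function of $\sum_{k\in A}n_{ck}$, so $F$ is submodular. Writing $z(A)=\sum_{k\in A}z_k$, the current loads lie in the base polytope

$$\mathcal P=\{\boldsymbol z\in\mathbb R^{\mathcal K}: z(A)\le F(A)\ \ \forall A\subseteq\mathcal K,\ \ z(\mathcal K)=F(\mathcal K)\}.$$

We use two facts about base polytopes (Edmonds 1970, Topkis 1984; see Fujishige 2005). Each vertex is the vector of marginal values of $F$ along some ordering, which here is the load vector of a greedy assignment. Each edge is parallel to the difference of two unit vectors. By the first fact, every $\boldsymbol z\in\mathcal P$ has $e^{-\eta}\le z_k/x_k\le e^\eta$.

Let $p=O(L)$ be the number of thin bands. Intersect $\mathcal P$ with the $p$ hyperplanes $z(I)=x(I)$, one for each thin band $I$. Choose a vertex $\boldsymbol z$ of the intersection that maximizes $\sum_ks_kz_k$. The smallest face of $\mathcal P$ containing $\boldsymbol z$ has dimension at most $p$. Its direction space is spanned by at most $p$ edges, so at most $2p$ coordinates vary on it. Let $\widehat{\boldsymbol x}$ be a vertex of this face that maximizes the same linear function. Then

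$$\sum_{k\in\mathcal K}s_k(\widehat x_k-x_k)\ge0,\qquad |\widehat x(I)-x(I)|=O(L\eta)\max_{k\in I}x_k\quad\text{for each thin band }I. \tag{9}$$

Take a greedy assignment with loads $\widehat{\boldsymbol x}$. Within each block, permute the assortments so that they are offered in the order in which they were formed. Write the resulting loads as $x_k'=x_k(1+\delta_k)$. Then $\delta_k=O(\eta)$ for thin stages and $\delta_k=0$ for thick ones.

The permutation preserves the total load of each block, and $s_k$ is constant on a block up to a factor $1+O(\eta^3)$. Thus (9) gives

$$\sum_ks_k(x_k'-x_k)\ge-O(\eta^4)\sum_ks_kx_k\ge-O(\eta^4)D. \tag{10}$$

On a thin band $I$ starting at stage $a$, we have $d_k/x_k=(1+O(\eta^2))d_a/x_a$. Thus (8) and (9) give

$$\Big|\sum_{k\in I}d_k\delta_k\Big|\le\frac{d_a}{x_a}|x'(I)-x(I)|+O(\eta^3)\sum_{k\in I}d_k=O(L\eta^2)Dq_{a-1}. \tag{11}$$

**Step 4. Adjusting Prices.** For $k=0,\ldots,K$, define

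$$\xi_k=\frac1{q_k}\sum_{j>k}d_j\delta_j,\qquad q_k'=q_k\frac{1+\xi_k}{1+\xi_0}.$$

By (8), $\xi_k=O(\eta D)$ for all $k$. Call $k$ *inner* if $k$ and $k+1$ are in the same thin band. If $k$ is not inner, then the thin stages after $k$ form whole bands, so (11) gives $\xi_k=O(L^2\eta^2D)$. This applies to $k=0$, to $k=K$ and to every thick stage. We have $q_0'=1$ and

$$d_k'=d_k\frac{1+\delta_k}{1+\xi_0}>0,\qquad t_k'=t_k\frac{1+\delta_k}{1+\xi_k},\qquad \rho_k'=\rho_k+\log\frac{(1+\xi_{k-1})(1+\xi_k)}{1+\xi_0}\ge\frac12.$$

We now bound the three sums in (6).

- The first sum is $O(\xi_0^2)D=O(L^4\eta^4)D$.
- For the second sum, write $t_k'=t_k(1+\theta_k)$. Since $f''(t)\le\min\{t,1/t\}$, its $k$th term is $O(d_k\theta_k^2\min\{t_k^2,1\})$. For thin stages, both $\theta_k$ and $t_k$ are $O(\eta)$. For thick stages, $\theta_k=O(L^2\eta^2)$. The sum is therefore $O(L^4\eta^4)D$.
- The $k$th term of the third sum is $(\lambda_k-\lambda_{k+1})\,O(\xi_k^2+\xi_0^2)$. The differences $\lambda_k-\lambda_{k+1}$ add up to one over all indices, and to $O(L\eta^2)$ over inner indices by Lemma 4.5. The sum is therefore $O(L^4\eta^4)D$.

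Since $g_k=0$ for all $k$, Lemma 2.2 and (10) show that we lose $O(L^4\eta^4)D=O(\epsilon)\pi^*$.

**Step 5. Forming Lists.** From each thin stage $k$, discard the products lighter than $\epsilon x_k'/n$. Prices remain nonnegative, and we lose $O(\epsilon)\pi^*$ by Lemma 2.1(b).

Loads in a thin band agree up to a constant factor, so its remaining products occupy $O(L/\eta)$ classes. Make each class that is used by a thin stage a list, containing all products of that class. Make each interval of remaining products a list as well. There are $O(L^2/\eta)=O(\epsilon^{-1/4}L^3)$ lists.

To build the sequence, go through the thin assortments in the order in which they were formed. For each assortment and each list that it meets, append all products of the list that have not yet appeared, up to the last one in this assortment. At the end, append all other products in index order.

By the greedy rule, each product appended for a thin assortment belongs to that assortment, belongs to a thick stage, or is not offered. Thick stages are singleton blocks, and the assortments in a thin block are offered in the order in which they were formed. Hence both the list order and the stage order properties hold. This proves Theorem 4.3. ■

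### 4.2 Finding a Good Ordered Solution

**Proof of Lemma 4.4:** We first discretize the preference weights. Let $\kappa=1+\log\max\{1,T\}$ and $\mu=\tau\epsilon^3/(m\kappa)^2$. In a solution with nonnegative prices, replace $v_k$ by $\min\{v_k,\epsilon^{-2}\}$ rounded down to a multiple of $\mu$. Denote the new quantities by primes. No price and no $q_k$ decreases. There are three kinds of stages.

- Stages with $q_{k-1}<\epsilon$ originally earn at most $\epsilon\pi^*$ in total, by Lemma 2.1(c).
- A stage with $v_k\le\mu/\epsilon$ originally earns at most $v_k\log(T/v_k)\le\kappa\sqrt{\tau v_k}\le\epsilon\tau/m$.
- Every other stage has $d_k'\ge(1-2\epsilon)d_k$. If $v_k\le\epsilon^{-2}$, this follows from $d_k'=v_k'q_{k-1}'q_k'$. Otherwise, it follows from $q_k'\le2\epsilon^2\le2\epsilon q_{k-1}$.

The total loss is $O(\epsilon)\pi^*$. Since $v_k'\le\min\{T,\epsilon^{-2}\}\le\tau\epsilon^{-2}$, we may assume that each $y_k=1/q_k-1$ lies in the set $Y$ of multiples of $\mu$ in $[0,m\tau\epsilon^{-2}]$. We record loads on the grid $X$ consisting of zero and the numbers $w_{\min}(1+\epsilon/n)^j\le T$ with $j\ge0$. Both grids have $U^{O(1)}$ points.

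Enumerate the blocks, the lists, and the value of $y_k$ at the end of each block. For each choice, we solve a dynamic program. For each list, the state records how many products have been handled. For each unfinished block, it records an open stage $k$, the value $y_{k-1}\in Y$ and a load in $X$. There are two kinds of actions.

1. Take the next product of a list. Either discard it, or add it to an open stage and round the recorded load down to $X$.
2. Close an open stage $k$ by choosing $y_k\ge y_{k-1}$ in $Y$, and collect $\lambda_kr_k$ computed from the recorded load. We require $y_k=y_{k-1}$ if that load is zero, and we require the enumerated value if $k$ ends its block. The next stage of the block, if any, opens with load zero.

The state graph is acyclic, so we find the best path that finishes all blocks, over all enumerated choices, in $U^{O(B+C)}$ operations. Each such path gives a solution that earns at least the value of the path, because recorded loads never exceed true loads.

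Conversely, take an ordered solution with all $y_k\in Y$. Handle the products in the order of its sequence. Before placing a product, close any earlier stages of its block, and close the remaining stages at the end. This is a valid path. Its recorded loads are at least $e^{-\epsilon}$ times the true loads, so it loses $O(\epsilon)\pi^*$ by Lemma 2.1(b). ■

## 5. Computational Complexity

In this section, the input consists of the rational numbers $w_i$ and $\lambda_k$, and we count bit operations.

**Theorem 5.1 (Hardness with Continuous Prices)**

*(a) Finding optimal assortments in the* PRICING-ASSORTMENT *problem is NP-hard for $m=2$.*

*(b) If $m$ is part of the input, then the problem is strongly NP-hard and has no FPTAS unless P = NP.*

*(c) Let $\delta\in(0,1/4)$. If a $(1-\epsilon)$-approximate solution can always be computed in time $2^{O(\epsilon^{-1/4+\delta})}$ times a polynomial in the input size, then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$.*

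We pass through the following problem.

**Distinct Target Packing:**

**Inputs:** Items with positive integer sizes $a_1,\ldots,a_n$, and $m\ge2$ bins with integer targets $P=b_1>\cdots>b_m>0$, where $\sum_ia_i=\sum_kb_k$.

**Question:** Can we place the items so that every bin is *exact*, meaning that its items add up to its target?

A *packing* places each item in at most one bin. It is *perfect* if all bins are exact. An instance is *$\Gamma$-balanced* if $b_1\le\Gamma b_m$.

The first lemma chooses a patience distribution under which the ideal loads are proportional to the targets. Distinctness of the targets ensures that $\lambda_k$ is nonincreasing. The proof is in Appendix C.

**Lemma 5.2 (From Packing to Pricing)** *For each $\Gamma$, there is $c>0$ with the following property. From a $\Gamma$-balanced instance, we can construct in polynomial time a* PRICING-ASSORTMENT *instance with one product per item, one stage per bin, numbers of $O(\log P)$ bits, and $\pi^*\le2$. If a perfect packing exists and $1\le g\le m$, then the assortments of every solution with revenue at least $\pi^*-cg/P^5$ leave fewer than $g$ bins inexact.*

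The second lemma gives hard instances with distinct targets of nearly linear size. The proof is in Appendix D.

**Lemma 5.3 (From Satisfiability to Packing)** *Fix an integer $p\ge1$ and a bound on the number of occurrences of each variable. From a 3-CNF formula with $N$ clauses, we can construct in polynomial time an $O(1)$-balanced instance with $n,m\ge N$ and $P=O(N^{1+5/p})$. If the formula is satisfiable, then a perfect packing exists. If some packing has $g$ inexact bins, then some truth assignment violates $O(g)$ clauses.*

**Proof of Theorem 5.1:** (a) It is NP-complete to decide whether given positive integers have a subset with three quarters of their total (Gao et al. 2021, Lemma H.3). After scaling by four, this is a 3-balanced instance with two bins. By Lemma 5.2 with $g=1$, the answer is yes exactly when the optimal assortments form a perfect packing.

(b) 3-SAT remains NP-hard with bounded occurrences. Apply Lemma 5.3 with $p=1$ and Lemma 5.2 with $g=1$. Since $P$ is polynomial in $N$, all numbers have $O(\log N)$ bits. For $\epsilon=c/(2P^5)$, a $(1-\epsilon)$-approximate solution forms a perfect packing exactly when the formula is satisfiable.

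(c) We use the quasi-linear PCP theorem (Ben-Sasson and Sudan 2008, Dinur 2007), combined with the degree reduction of Papadimitriou and Yannakakis (1991). There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to bounded-occurrence 3-CNF formulas with $N\le N_0(\log N_0)^{O(1)}$ clauses. The map preserves satisfiability. If the original formula is unsatisfiable, then every assignment violates at least $\gamma N$ clauses of the new one.

Apply Lemma 5.3 with $p=\lceil4/\delta\rceil$. In the unsatisfiable case, every packing has at least $g=\gamma'N$ inexact bins, for a constant $\gamma'\in(0,1]$. Apply Lemma 5.2 and run the assumed algorithm with

$$\epsilon=\frac{cg}{2P^5}=\Omega(N^{-4-25/p}).$$

Its output has fewer than $g$ inexact bins exactly when the formula is satisfiable. Since $(4+25/p)(1/4-\delta)\le1-2\delta$, the running time is $2^{O(N^{1-2\delta})}\le2^{O(N_0^{1-\delta})}$. ■

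## 6. Conclusions

With a common price sensitivity, the joint problem can be approximated to any fixed accuracy in linear time, and Theorem 5.1 shows that the exponent $1/4$ is conditionally the best possible. We have not optimized the constants or the logarithmic factors, and we make no claim about practical running times.

Several questions remain. Our hard instances use tailored patience distributions, so they do not settle the case $\lambda_1=\cdots=\lambda_m=1$. Product-specific price sensitivities would prevent us from summarizing a stage by its load. Limits on the number of products in each stage would prevent us from merging stages.

## Appendix A: Proof of Lemma 4.2

Delete all products lighter than $\epsilon\tau/n$, and keep the first $J=\min\{m,\lceil\epsilon^{-1/2}\rceil\}$ stages. By Lemma 2.1(a) and Theorem 3.2, we lose $O(\epsilon)\pi^*$. Group the remaining products by $\lfloor\log_{1+\epsilon}w_i\rfloor$. Since $\log(T/\tau)\le\epsilon^{-2}$, there are $H^{O(1)}$ possible groups.

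Let $\zeta=\epsilon/J$. In a group with $\nu$ products, listed in any order, place cuts at the positions

$$c_0=0,\qquad c_{j+1}=\min\{\nu,\ c_j+1+\lfloor\zeta c_j\rfloor\}.$$

The products between consecutive cuts form a bundle. Each group yields $O(\zeta^{-1}\log(n+2))$ bundles, so the bounds on the number of bundles and operations hold.

Consider an optimal solution before bundling, and fix a group. Sort the stages by the numbers $\nu_1\le\cdots\le\nu_J$ of products that they take from this group. Round each partial sum $\nu_1+\cdots+\nu_k$ down to a cut. It falls by at most $\zeta(\nu_1+\cdots+\nu_k)\le\epsilon\nu_k$.

Give the $k$th stage in this order the bundles between its two rounded partial sums. It receives at least $(1-\epsilon)\nu_k$ products. Doing so in every group multiplies each load by at least $(1-\epsilon)/(1+\epsilon)$. Lemma 2.1(b) completes the proof. ■

## Appendix B: Proof of Lemma 4.5

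Let the band be $\{a,\ldots,b\}$ with $a<b$. Since $d_{a+1}\le d_a\le\eta q_{a-1}$, inequality (2) gives $E(q_{a-1},q_{a+1})=O(\eta^2)d_a$. Every stage in the band has $d_k\ge d_a/2$, so Theorem 3.1(c) yields

$$\sum_{k=a}^{b-1}(\lambda_k-\lambda_{k+1})\rho_{k+1}=O(\eta^2)\lambda_a. \tag{12}$$

Prices exceed one, so $\lambda_b\ge(1-O(\eta^2))\lambda_a$. This proves the claim for $\log\lambda_k$.

For $a\le k<b$, the condition $g_k=0$, identity (5) and $0\le\rho_{k+1}-q_{k+1}/q_k\le\rho_{k+1}$ give

$$|h_k-h_{k+1}|\le\Big|\psi\Big(\frac{d_k}{q_k}\Big)-\psi\Big(-\frac{d_{k+1}}{q_k}\Big)\Big|+\frac{\lambda_k-\lambda_{k+1}}{\lambda_k}\rho_{k+1}.$$

The second terms add up to $O(\eta^2)$ by (12). We have $\psi(t)=t^2/2+O(|t|^3)$, $d_{k+1}\le d_k$ and $q_k\ge q_{a-1}/2$, so the first term is at most

$$\frac{2(d_k^2-d_{k+1}^2)}{q_{a-1}^2}+O(\eta^2)\frac{d_k}{q_{a-1}}.$$

Summing over $k$, the first part telescopes to at most $2\eta^2$, and the second part is $O(\eta^2)$. ■

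## Appendix C: Proof of Lemma 5.2

Implied constants may depend on $\Gamma$. The targets are distinct, so $m\le P$. Let $\zeta=\Theta(cP^{-6})$ be the reciprocal of an integer, with a sufficiently small implied constant.

**Constructing the Instance:** Let $\bar x_k=b_k/P^2\le1/P$ and $\bar q_m=1$. For $k=m,\ldots,1$, we choose a number $\mu_k\ge e$ and set $\bar d_k=\bar x_k/\mu_k$ and $\bar q_{k-1}=\bar q_k+\bar d_k$. To choose $\mu_k$, define

$$G_k(\mu)=\mu\Big(\log(\mu\bar q_k^2)-1-\psi\Big(\frac{\bar x_k}{\mu\bar q_k}\Big)\Big),\qquad A_k=\mu_{k+1}\Big(\log(\mu_{k+1}\bar q_k^2)-1-\psi\Big(-\frac{\bar d_{k+1}}{\bar q_k}\Big)\Big),$$

with $A_m=0$. We want $G_k(\mu_k)\approx A_k$. With $t=\bar x_k/(\mu\bar q_k)$, convexity of $\psi$ gives

$$G_k'(\mu)=\log(\mu\bar q_k^2)+t\psi'(t)-\psi(t)\ge1\qquad\text{for }\mu\ge e.$$

For $k=m$, the bound $0\le\psi(t)\le t^2/2$ gives $G_m(e)<0<G_m(3)$, so the root lies in $[e,3]$.

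For $k<m$, let $t=\bar x_k/(\mu_{k+1}\bar q_k)$ and $u=\bar d_{k+1}/\bar q_k\le1/P$. Since the targets are distinct, $u/t=b_{k+1}/b_k\le1-1/P\le1-u$. Therefore,

$$\psi(t)-\psi(-u)\ge\psi\Big(\frac u{1-u}\Big)-\psi(-u)=\sum_{j\ge2}\Big(1-\frac2j\Big)u^j\ge0.$$

It follows that $A_k-G_k(\mu_{k+1})=\mu_{k+1}(\psi(t)-\psi(-u))$ lies in $[0,\bar x_k^2]$. Hence $G_k(\mu)=A_k$ has a root in $[\mu_{k+1},\mu_{k+1}+\bar x_k^2]$.

In each case, we use bisection to find a multiple $\mu_k$ of $\zeta$ that exceeds the root by between zero and $2\zeta$. Then

$$e\le\mu_m\le\cdots\le\mu_1\le3+1/P+2m\zeta\le4,\qquad \bar q_0\le1+1/e.$$

On this range $G_k'=O(1)$, so $|G_k(\mu_k)-A_k|=O(\zeta)$. Now set

$$\lambda_k=\frac{\mu_k}{\mu_1},\qquad w_i=\frac{\bar q_0a_i}{P^2},\qquad x_k=\bar q_0\bar x_k,\qquad q_k=\frac{\bar q_k}{\bar q_0}.$$

We have $\sum_kx_k=T\le1+1/e$. At $(\boldsymbol x,\boldsymbol q)$, every $s_k$ equals $1/(\mu_1\bar q_0^2)$. By (4) and (5), $g_k=(A_k-G_k(\mu_k))/\mu_1=O(\zeta)$. Moreover, $\lambda_k,q_k\in[1/2,1]$, and balance gives $x_k,d_k,t_k=\Theta(1/P)$.

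We output the $\lambda_k$, along with the $w_i$ rounded to $O(\log P)$ bits within a factor $e^{\pm\zeta}$. By (1), this rounding changes the revenue of every solution by at most $\zeta$. We absorb this error below and work with the unrounded weights. The same argument would let us output rational values of $\alpha_i$.

**Near-Optimal Solutions Are Close to the Targets:** Suppose that a perfect packing exists. Its loads are $\boldsymbol x$, so the optimal revenue is at least $R(\boldsymbol x,\boldsymbol q)-\zeta$. Consider a solution within $cg/P^5$ of optimality. We may assume that it has one price per stage, and write it as $(\boldsymbol x',\boldsymbol q')$. The $s_k$ are equal and $\sum_kx_k'\le\sum_kx_k$, so Lemma 2.2 gives

$$\Delta\le cg/P^5+O(m\zeta)\le2cg/P^5\le2c/P^4. \tag{13}$$

We show that $\|\boldsymbol x'-\boldsymbol x\|^2=O(P\Delta)$ when $c$ is small, using the three sums in (6) in reverse order. The last term of the third sum forces $q_m'\ge1/4$, so $q_k'\ge1/4$ for all $k$.

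The second sum then gives $\sum_k\chi(t_k',t_k)\le8\Delta$. On $[t_k/2,2t_k]$, we have $f''=\Theta(1/P)$, so $\chi(t,t_k)=\Omega((t-t_k)^2/P)$. By convexity, $\chi(t,t_k)=\Omega(P^{-3})$ outside this interval. By (13), each $t_k'$ lies inside the interval, and $\|\boldsymbol t'-\boldsymbol t\|^2=O(P\Delta)$.

Since $q_k=\prod_{j\le k}(1+t_j)^{-1}$, we have $|q_k'-q_k|\le\sqrt m\,\|\boldsymbol t'-\boldsymbol t\|$. Using $d_k=t_kq_k$ and $m\le P$, we obtain

$$\|\boldsymbol d'-\boldsymbol d\|\le(1+O(m/P))\,\|\boldsymbol t'-\boldsymbol t\|=O(\sqrt{P\Delta}).$$

Let $\widehat d_k=d_kx_k'/x_k$. The first sum gives $\sum_k\big(\sqrt{d_k'}-\widehat d_k^{\,1/2}\big)^2\le2\Delta$. As $d_k'\le t_k'=O(1/P)$, we get $\widehat d_k=O(1/P)$ and hence $\|\boldsymbol d'-\widehat{\boldsymbol d}\|^2=O(\Delta/P)$. Finally, $x_k'-x_k=(x_k/d_k)(\widehat d_k-d_k)$ with $x_k/d_k=O(1)$, so

$$\|\boldsymbol x'-\boldsymbol x\|^2=O(P\Delta)=O(cg/P^4).$$

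Each inexact bin contributes at least $1/P^4$ to the left side. For small enough $c$, there are fewer than $g$ such bins. ■

## Appendix D: Proof of Lemma 5.3

Implied constants may depend on $p$ and on the occurrence bound. We encode the formula as an orientation problem, draw its graph in a grid, and derive the item sizes from the grid coordinates.

**An Orientation Problem:** We may assume that each clause has three literals, with repetition allowed. For each variable $y$ with an even number of occurrences, add the tautology $y\vee y\vee\bar y$. Then add two fresh variables to every clause. A clause is satisfied exactly when its fresh variables can be set so that three of its five literals are true. Every variable now occurs an odd number of times, and there are $N'\le4N$ clauses.

We build a multigraph $G$ with edge weights $\omega_e$ and vertex demands $\theta_v$.

- A variable with $o$ occurrences has two literal vertices, each with demand $o$, joined by a *variable edge* of weight $o$.
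- A clause has a vertex with demand 3, joined by unit edges to its five literals. It also has a vertex with demand 2, joined by unit edges to their negations.

Each literal vertex thus meets $o$ clause edges. All weights are odd, and the total weight and total demand both equal $15N'$. Degrees lie between 2 and a constant $\nu$. Given an orientation, a vertex is *satisfied* if the weight directed into it equals its demand.

Call a literal true if its variable edge points into it. A literal vertex is satisfied exactly when it is true and all its clause edges point out, or it is false and they all point in. Hence a satisfying truth assignment gives an orientation that satisfies every vertex. Conversely, a clause holds whenever its demand-3 vertex and the neighbors of that vertex are satisfied. An orientation with $j$ unsatisfied vertices therefore gives an assignment that violates $O(j)$ clauses.

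**Drawing the Graph in a Grid:** Let $M=\lceil|V(G)|^{1/p}\rceil$, and place the vertices at distinct points of $\{0,\ldots,M-1\}^p$. We use a classical routing fact; see Baumslag and Annexstein (1991). Suppose that each point is the origin of at most $\nu$ requests and the destination of at most $\nu$ requests. Then we can find grid walks for all requests that together visit each point at most $(2p-1)\nu M$ times.

To see this, use induction on $p$. For $p=1$, there are at most $\nu M$ requests. For $p>1$, consider the lines parallel to the last axis. The bipartite multigraph that joins the origin line of each request to its destination line has maximum degree at most $\nu M$. By König's theorem, it splits into $\nu M$ matchings. Assign $\nu$ matchings to each of the $M$ layers. Each request moves along its origin line to its layer, crosses the layer by induction, and moves along its destination line. The first and last legs add at most $2\nu M$ visits to each point.

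Route the edges of $G$ in this way. Subdivide each edge by placing a new vertex at every point of its walk, including the two ends. The pieces of edge $e$ have weight $\omega_e$, and its new vertices have demand $\omega_e$. The resulting graph $G'$ is simple, and its total weight equals its total demand.

A new vertex is satisfied exactly when its two edges point the same way along the path. Hence an orientation of $G$ that satisfies every vertex extends to one of $G'$. Also, an orientation of $G'$ with $j$ unsatisfied vertices gives one of $G$ with at most $2j$.

**Labels with Unique Sums:** Let $z(v)$ be the position of vertex $v$ of $G'$. Adjacent vertices are at distance at most one, and each point holds $O(M)$ vertices. Give the vertices at each point distinct nonnegative integer colors $c(v)=O(M)$, where $c(v)$ has the parity of the coordinate sum of $z(v)$. Define

$$\ell(v)=\big(z(v),\ \|z(v)\|^2,\ c(v),\ c(v)^2\big).$$

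These labels have two properties.

1. *If $j$ labels add up to $j\ell(v)$, then all of them belong to $v$.* Their positions and colors have means $z(v)$ and $c(v)$, and variance zero.
2. *If $uv$ is an edge and $\ell(u')+\ell(v')=\ell(u)+\ell(v)$, then $\{u',v'\}=\{u,v\}$.* The sum determines the two colors. By the parallelogram law, it also determines the distance between the two positions, which is zero or one. Two grid points at such a distance are determined by their sum. If the points differ, then parity matches each color to its point.

**Items and Bins:** For each edge $e$ of $G'$ and each endpoint $v$, create two items *belonging to $v$*, with vectors $(0,\ell(v),1)$ and $(\omega_e,\ell(v),1)$. We call the first coordinate the *offset*. Each edge $e=uv$ has a bin with target vector $(\omega_e,\ell(u)+\ell(v),2)$. Each vertex $v$ has a bin with target vector $(\theta_v,\deg(v)\ell(v),\deg(v))$.

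Read these vectors as mixed-radix integers, with the last coordinate most significant. The radix of every other coordinate is one more than $\nu$ times its largest value among the items. The last coordinate then has place value

$$W=O(M^p\cdot M^2\cdot M\cdot M^2)=O(N^{1+5/p}).$$

Every item has size at least $W$, and every target lies in $[2W,(\nu+1)W)$. Thus the instance is $O(1)$-balanced, and an exact bin holds at most $\nu$ items. No carries occur in such a sum, so a bin is exact precisely when its item vectors add up to its target vector.

By the two label properties, different bins have different targets. The item sizes and the targets have the same total, because the total weight equals the total demand.

**Correctness:** Suppose that an orientation satisfies every vertex. For an edge $e$ directed from $u$ to $v$, put the nonzero-offset item of $u$ and the zero-offset item of $v$ in bin $e$. Put the other two items created for $e$ in the bins of their vertices. This packing is perfect.

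Conversely, consider a packing with $g$ inexact bins. An exact edge bin $e=uv$ holds one item of $u$ and one of $v$. All nonzero offsets are odd, so these items have offsets $0$ and $\omega_e$. Direct $e$ toward the endpoint whose item has offset zero, and direct the edges with inexact bins arbitrarily.

Suppose that the bin of $v$ and the bins of all edges at $v$ are exact. Together they hold all $2\deg(v)$ items of $v$, whose offsets add up to the total weight at $v$. Those in the edge bins account for the weight directed out of $v$, and the rest add up to $\theta_v$. Hence $v$ is satisfied.

At most $2g$ vertices of $G'$ are therefore unsatisfied, and we obtain a truth assignment that violates $O(g)$ clauses. ■
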